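# Agnostic Learning of Read-once Formulas at Fixed Points of Amplification Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that uses membership queries to learn read-once majority formulas under the uniform distribution when an adversary has corrupted a small *constant* fraction of the truth table. Given query access to any Boolean function, it outputs a read-once majority formula of error $O(\mathrm{opt})+\epsilon$, where $\mathrm{opt}$ is the error of the best such formula. The depth and shape of the formula are arbitrary and unknown. The same guarantee holds for read-once positive NAND formulas under the golden-ratio distribution. It also holds for any basis of prime (indecomposable) gates of one constant fan-in, at least three, under a distribution given by a common fixed point of their amplification functions. The main tools are a locally computable filter that discards contradictory answers, and an inequality that limits how much of a formula a small set of inputs can hide.

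## 1 Introduction

This paper shows how to learn several classes of read-once formulas from a teacher who is wrong on a constant fraction of all inputs, with the wrong answers placed by an adversary.

Goldman, Kearns and Schapire [9] showed that logarithmic-depth read-once majority formulas, and positive NAND formulas, can be identified from examples drawn at the fixed point of the amplification function. Their algorithms tolerate almost any rate of random misclassification. Against an adversary, their guarantee for majority formulas of depth $h$ covers a noise rate of order $2^{-h}$, which is inverse polynomial in the number $n$ of variables when $h=\Theta(\log n)$. Exact identification must fail at about this rate, since the adversary can then hide a variable. This leaves open whether a good approximation can be found at a rate independent of $n$.

We prove that it can, using adaptive membership queries. Let $g$ be any Boolean function, and let $\mathrm{opt}$ be its distance from the class under the fixed-point distribution. In time polynomial in $n$ and $1/\epsilon$, our algorithm outputs a formula in the class whose distance from $g$ is at most
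$$C\cdot\mathrm{opt}+\epsilon .$$
The constant $C$ is large, but it depends only on the basis and the fixed point. The result (Theorem 6.3) covers both classes of [9] with no bound on depth. It also covers every basis of prime gates that share a constant fan-in $r\ge3$ and a fixed point. It does not cover arbitrary read-once AND/OR formulas under the uniform distribution.

The complete majority tree of depth $h$ shows the difficulty. Each variable matters on only a $2^{-h}$ fraction of the inputs, so an adversary with a constant budget can hide polynomially many variables completely. By inserting a very sensitive function on a small subcube, the adversary can also supply more false evidence than true evidence about almost every variable at once. Yet the learner must be nearly exact, because changing a polynomially small fraction of the leaves can destroy almost all correlation with the target.

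Our algorithm therefore does not follow the weight of the evidence. It looks for constant-size sets of answers that contradict one another, and discards all the answers in such a set. Each set contains a wrong answer, so only $O(\mathrm{opt})$ of the truth table is lost. We show that this process can be simulated locally in polynomial time. We then prove that the nodes of the formula for which too much evidence was lost have *joint* influence $O(\mathrm{opt})$, even though the sum of their influences may be polynomially large. These two facts are used once to find the tree of the formula and once more to find its gates. There is no recursion on depth, so the losses do not compound.

Earlier polynomial-time algorithms for read-once formulas do not give such a guarantee. The query algorithms of Angluin, Hellerstein and Karpinski [2] and of Bshouty, Hancock and Hellerstein [6] assume correct answers. The model of malicious answers of Angluin et al. [3] allows time polynomial in the number of wrong answers, which here is exponential. The statistical algorithms of [9] and of Schapire [21] rely on estimates of inverse-polynomial accuracy.

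In the agnostic model [12], efficient query algorithms are known for decision trees [10] and, at fixed accuracy, for read-once DNF [13]; see [8] for recent work on general DNF. The algorithms of [10, 13] achieve error $\mathrm{opt}+\epsilon$, but they need sparse Fourier approximations. The complete majority tree has none: nearly all of its Fourier weight lies at degree $n^{\Omega(1)}$, on exponentially small coefficients. For the same reason, polynomial regression [11] needs time $\exp(n^{\Omega(1)})$ on it. To our knowledge, no polynomial-time algorithm was known for either class of [9] at any constant adversarial noise rate.

There is evidence that queries are needed. Li and Mossel [16] proved a superpolynomial statistical-query lower bound for agnostically learning recursive majority on an unknown set of variables, even with excess error close to $1/2$. Their bound rules out our guarantee for efficient statistical-query algorithms.

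Several of our tools have earlier sources.

- Filtering while charging the loss to corrupted data is standard in robust statistics [7].
- Our filter is a weighted form of the local simulation of random greedy algorithms by Nguyen and Onak [18] and by Yoshida, Yamamoto and Ito [22]. Lange, Rubinfeld and Vasilyan [15] used local correction to learn monotone functions.
- Section 3 adapts the capacity estimates of Lyons [17] and of Benjamini, Pemantle and Peres [5].
- The use of small restrictions and of variables that meet at a gate comes from [2, 6, 9]. Assembling a tree from small subtrees is classical [1, 4].
- Lemma 5.4 applies Pitt's randomized covering rule [20] to a submodular cost; see also [14].

We prove the versions that we need.

## 2 Preliminaries

Fix a constant $p\in(0,1)$ and let $\alpha=\min(p,1-p)$. Let $\mu$ be the distribution on $\{0,1\}^n$, $n\ge2$, in which each bit is 1 independently with probability $p$. Inputs are drawn from $\mu$ unless we say otherwise. We assume that coins of any fixed bias can be tossed at unit cost.

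A gate $G$ *fixes* $p$ if its amplification function satisfies $A_G(p)=p$; that is, $G$ outputs 1 with probability $p$ when its inputs are independent and each is 1 with probability $p$. A set $S$ of inputs is a *module* of a function if the function depends on $S$ only through one Boolean function of $S$. A function of $r\ge3$ inputs is *prime* if it depends on all of them and has no module $S$ with $2\le|S|<r$.

We call a basis $\mathcal B$ and a probability $p$ *admissible* in the following two cases.

- **Prime gates.** The basis is a nonempty set of prime gates, all of the same constant fan-in $r\ge3$, and all fixing $p$. If $p=1/2$, NOT gates are also allowed. Examples are majority of any fixed odd fan-in with $p=1/2$, and the three-input multiplexer with any $p$.
- **NAND gates.** The basis is the two-input NAND gate, $r=2$, variables are unnegated, and $p=(\sqrt5-1)/2$.

We absorb NOT gates into neighboring gates. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$ and $p$.

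The learner may query an arbitrary function $g:\{0,1\}^n\to\{0,1\}$. We write $\mathrm{opt}$ for the minimum of $\Pr[f\ne g]$ over read-once formulas $f$ on the basis $\mathcal B$. A formula need not use every variable, and the learner is not told $\mathrm{opt}$.

We use the Fourier expansion in the orthonormal basis for $\mu$ [19]. The *joint influence* of a set $B$ of variables on a $\{0,1\}$-valued function $\varphi$ is
$$I_\varphi(B)=\Pr[\varphi(x)\ne\varphi(x')]=2\sum_{S\cap B\ne\emptyset}\hat\varphi(S)^2,$$
where $x'$ is obtained from $x$ by redrawing the variables in $B$. The last expression shows that $I_\varphi$ is monotone and submodular. The middle one shows that $|I_f(B)-I_g(B)|\le2\Pr[f\ne g]$.

A *$p$-formula* is a read-once formula whose gates have fan-in at most $r$ and fix $p$. Its gates may ignore some of their inputs. A *node* is a gate or a leaf. For a node $z$, let $V_z$ be the set of variables beneath it, and let $f_z$ be the function computed there. Every $f_z$ has mean $p$. A set of nodes is an *antichain* if none of them lies beneath another.

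A gate *passes* its $j$th input at $x$ if flipping that input flips the gate's output. A node $y$ is *pivotal* if every gate on the path from $y$ to the output passes the input on that path. These conditions depend on disjoint sets of variables, none of them in $V_y$. Let $\pi_y$ be the probability that $y$ is pivotal. A *near-pivotal event* for $y$ is obtained by dropping the conditions at zero, one or two specified gates of the path.

All estimates below are sample averages, to inverse-polynomial accuracy, of bounded random variables. By Hoeffding's inequality, polynomial sample sizes make all of them accurate except with probability $1/100$. In the analysis we replace any inaccurate estimate by an accurate one, which alters the run with probability at most $1/100$.

## 3 How much of a formula can be hidden

In this section we bound the joint importance of all the nodes whose pivotal inputs are largely covered by one small set. Throughout, $f$ is a $p$-formula.

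For a gate $G$ that fixes $p$, the numbers $\hat G(S)^2/(p(1-p))$ form a distribution on nonempty sets $S$ of inputs. Under this distribution put
$$\theta_j=\Pr[j\in S],\qquad s_{jk}=\Pr[j,k\in S].$$
By the Fourier formula for influence, $\theta_j$ is the probability that $G$ passes input $j$. If $s_{jk}=0$ for $j\ne k$, then $G$ never passes both inputs at the same point. Indeed, its mixed second difference in $j$ and $k$ then vanishes, and for a Boolean function this is impossible at a point where both flips change the output. Let $\theta>0$ be the least nonzero value of any $\theta_j$ or $s_{jk}$ over the finitely many possible gates.

Grow a random subtree $\mathcal S$ of $f$ from the root, by letting each gate in $\mathcal S$ independently add a set of children drawn from its distribution. Then $\Pr[y\in\mathcal S]=\pi_y$, and $\mathcal S$ always contains a leaf. The *reach* of a set $Y$ of nodes is
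$$R(Y)=\Pr[\mathcal S\cap Y\ne\emptyset].$$
Reach is monotone and subadditive. It is unchanged if we keep only the topmost nodes of $Y$ that have $\pi_y>0$. The reach of a set of variables is the reach of the leaves that they label.

**Lemma 3.1** *The following hold.*

*(a) Let $Y$ be an antichain. If $f'$ is obtained by replacing each $f_y$, $y\in Y$, by a Boolean function of $V_y$ with mean $p$, then $\Pr[f\ne f']\le R(Y)$.*

*(b) For every set $B$ of variables, $I_f(B)=2p(1-p)R(B)$.*

*(c) If each gate in $Y$ depends on a child that belongs to $Y'$, then $R(Y)\le R(Y')/\theta$.*

**Proof:** Suppose that two copies of a gate receive independent pairs of bits, all of mean $p$, where pair $j$ has correlation $c_j$. Then the outputs have correlation $\mathbf E_S\prod_{j\in S}c_j$. By induction, the correlation of $f$ and $f'$ is $\mathbf E\prod_{y\in\mathcal S\cap Y}c_y$, where $c_y$ is the correlation at $y$. This is at least $1-2R(Y)$. Two bits of mean $p$ and correlation $c$ differ with probability $2p(1-p)(1-c)$, which gives (a). The same calculation with $c_y=0$ at the redrawn leaves gives (b).

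For (c), stop growing $\mathcal S$ when it first contains a gate of $Y$. That gate then adds its child in $Y'$ with probability at least $\theta$. ■

Write $y\wedge y'$ for the lowest common ancestor of two nodes. For nodes of an antichain, write $y\sim y'$ if $y=y'$, or if they lie beneath inputs $j$ and $k$ of $y\wedge y'$ with $s_{jk}>0$.

**Lemma 3.2** *Let $Y$ be an antichain of nodes with $\pi_y>0$. There are weights $m_y\ge0$ with sum $R(Y)$ such that the total weight at or beneath any node $v$ is at most $\pi_v$, and*
$$\sum_{y\sim y'}\frac{m_ym_{y'}}{\pi_{y\wedge y'}}\le\frac{2r}{\theta}R(Y),$$
*where the sum is over ordered pairs.*

**Proof:** We use induction on the formula. The empty set is trivial. If $Y$ is the root, give it weight 1.

Otherwise, let $R_j$ be the reach of $Y$ within the $j$th subformula of the root. For $\theta_j>0$, let $t_j$ be the probability, given that child $j$ is in $\mathcal S$, that $\mathcal S$ misses $Y$ in all the subformulas $k<j$. For $\theta_j=0$ put $t_j=0$. Considering the first subformula in which $Y$ is hit gives
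$$R(Y)=\sum_jt_j\theta_jR_j .$$
Multiply the inductive weights in subformula $j$ by $t_j\theta_j$. The weights now have the required sum, and the bound beneath each node holds because $t_j\le1$ and $R(Y)\le1$.

For each $k<j$ we have $(1-t_j)\theta_j\ge s_{jk}R_k$. Hence
$$\sum_{k<j,\ s_{jk}>0}R_k\le\frac r\theta(1-t_j)\theta_j .$$
In the sum to be bounded, the pairs within subformula $j$ contribute at most $(2r/\theta)t_j^2\theta_jR_j$. The pairs with one member there and the other in an earlier subformula contribute at most
$$2t_jR_j\sum_{k<j,\ s_{jk}>0}R_k\le\frac{2r}\theta\,t_j(1-t_j)\theta_jR_j .$$
Adding the two bounds and summing over $j$ gives $(2r/\theta)R(Y)$. ■

Let $K=(2r/\theta+4)/\theta^2$.

**Lemma 3.3** *With $Y$ and $m_y$ as in Lemma 3.2, choose a near-pivotal event $Q_y$ for each $y\in Y$, and put*
$$X=\sum_{y\in Y}m_y\frac{\mathbf 1[Q_y]}{\Pr[Q_y]} .$$
*Then $\mathbf EX=R(Y)$ and $\mathbf EX^2\le K\,R(Y)$.*

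**Proof:** The first claim is immediate. For $y\ne y'$, let $v=y\wedge y'$. Let $P_1$ and $P_2$ be the probabilities of the conditions that $Q_y$ and $Q_{y'}$ impose strictly below $v$. Let $P_3$ be the probability of those that $Q_y$ imposes strictly above $v$. The three groups of conditions are independent, so $\Pr[Q_y\cap Q_{y'}]\le P_1P_2P_3$. Also $\Pr[Q_y]\ge P_1\theta P_3$ and $\Pr[Q_{y'}]\ge P_2\theta\pi_v$. Therefore
$$\frac{\Pr[Q_y\cap Q_{y'}]}{\Pr[Q_y]\Pr[Q_{y'}]}\le\frac1{\theta^2\,\pi_{y\wedge y'}} .$$
This also holds for $y=y'$. By Lemma 3.2, the pairs with $y\sim y'$ contribute at most $(2r/\theta^3)R(Y)$ to $\mathbf EX^2$.

For any other pair, the two events are disjoint unless one of them drops its condition at $y\wedge y'$. Each $Q_y$ drops conditions at no more than two gates $v$, and the weight beneath such a gate is at most $\pi_v$. Counting both orders, these pairs contribute at most $4\theta^{-2}\sum_ym_y$. ■

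The inequality that we need now follows.

**Theorem 3.4** *Let $\xi:\{0,1\}^n\to[0,1]$ and $\beta>0$. Let $Y$ be a set of nodes, each of which has a near-pivotal event $Q_y$ with $\mathbf E[\xi\mid Q_y]\ge\beta$. Then*
$$R(Y)\le K\beta^{-2}\,\mathbf E\xi .$$

**Proof:** Keep only the topmost nodes of $Y$ with $\pi_y>0$, and take $X$ from Lemma 3.3. By Cauchy–Schwarz and $\xi^2\le\xi$,
$$\beta R(Y)\le\mathbf E[\xi X]\le\sqrt{\mathbf E\xi\cdot K\,R(Y)} .\qquad ■$$

We also need a way to choose an input together with a pivotal leaf, without distorting the input distribution too much.

**Corollary 3.5** *For each node $y$ there are numbers $d_\ell\in[0,1]$, indexed by the leaves of $f_y$, such that*
$$\nu_y(\ell,u)=\mu(u)\,d_\ell\,\mathbf 1[\ell\text{ is pivotal in }f_y\text{ at }u]$$
*is a distribution on leaves $\ell$ and assignments $u$ to $V_y$. The density $X_y$ of $u$ with respect to $\mu$ satisfies $\mathbf EX_y^2\le K$.*

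**Proof:** Within the formula $f_y$, the set of leaves with $\pi_\ell>0$ has reach 1. Apply Lemma 3.3 to this set, with no conditions dropped. Put $d_\ell=m_\ell/\pi_\ell$ for these leaves and $d_\ell=0$ for the others. ■

## 4 Filtering contradictory answers

This section describes the filter. Fix a function $f$, unknown to the algorithm, with $\Pr[f\ne g]=\eta$. Call $x$ *corrupted* if $g(x)\ne f(x)$.

A *test* consists of a distribution $\omega$ on tuples $e=(e_1,\dots,e_k)$ of points, possibly carrying auxiliary data, together with a set of tuples called *conflicts*. We require the following, for constants $k$ and $M\ge1$.

1. Every conflict contains a corrupted point.
2. Whether a tuple is a conflict can be decided in polynomial time using queries to $g$.
3. There is a polynomial-time *sampler* that, given a position $s$ and a point $x$, returns each tuple $e$ with $e_s=x$ with probability $\omega(e)/(M\mu(x))$, and otherwise returns nothing.

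The filter appears in Figure 1. It has a small parameter $\tau$, with $1/\tau$ an integer, and runs for $N=\tau^{-2}$ rounds. In each round a point may draw a conflict that contains it. The point is discarded if the other members of that conflict have survived all earlier rounds. Every call uses fresh randomness.

```
Survive(L, t)                      (L is a list of points)
  for i = 0, ..., t − 1
    for each x in L
      if Attack(x, i) then return false
  return true

Attack(x, t)
  with probability 1 − τ return false
  choose s uniformly from {1, ..., k} and run the sampler on (s, x)
  if it does not return a conflict then return false
  let e be the conflict, and let L list the e_j with j ≠ s
  return Survive(L, t)
```

*Figure 1: The filter. The weight $w(x)$ is the probability that* `Survive((x), N)` *returns true.*

Let $\rho_t(x)\le\tau$ be the probability that `Attack`$(x,t)$ returns true. Put $w_0=1$ and $w_{t+1}=w_t(1-\rho_t)$, so that $w=w_N$. Let $W_t(e)=\prod_jw_t(e_j)$. Let $\lambda(e)=\tau\omega(e)/(kM)$ if $e$ is a conflict, and $\lambda(e)=0$ otherwise. Then
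$$\mu(x)\rho_t(x)=\sum_{(e,s):\,e_s=x}\lambda(e)\prod_{j\ne s}w_t(e_j).$$
Consequently, for every function $\varphi$,
$$\mathbf E[w_t\rho_t\varphi]=\sum_e\lambda(e)W_t(e)\sum_s\varphi(e_s).\tag{1}$$

**Lemma 4.1** *We have $\mathbf E[1-w]\le k\eta$ and $\mathbf E_{e\sim\omega}\big[\mathbf 1[e\text{ is a conflict}]\,W_N(e)\big]\le kM\tau$.*

**Proof:** Put $C_t=\sum_e\lambda(e)W_t(e)$. By (1), round $t$ removes weight $kC_t$ in all, and at least $C_t$ of it comes from corrupted points. Those points start with total weight $\eta$, so $\sum_{t<N}C_t\le\eta$. This proves the first claim. Since $C_t$ is nonincreasing, $C_N\le1/N$, which is the second. ■

The recursion is deep, but its expected size is small.

**Lemma 4.2** *For $x$ drawn from $\mu$, the expected number of calls to* `Attack` *made by* `Survive((x), N)` *is $O(\tau^{-3})$, with a constant depending on $k$.*

**Proof:** Define $a_0=1$ and
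$$a_{t+1}(x)=a_t(x)+\frac1{\mu(x)}\sum_{(e,s):\,e_s=x}\lambda(e)\Big(\prod_{j\ne s}w_t(e_j)\Big)\sum_{j\ne s}a_t(e_j).$$
A call to `Survive` on a list $L$ reaches round $t$ with probability $\prod_{x\in L}w_t(x)$. By induction, $a_t(x)$ therefore bounds the expected number of calls made by `Attack`$(x,t)$, including itself. The quantity to be bounded is at most $\sum_{t<N}\Psi_t$, where $\Psi_t=\mathbf E[w_ta_t]$.

Let
$$\Phi_t=\sum_e\lambda(e)W_t(e)\sum_ja_t(e_j).$$
For $\varphi\ge0$, the definition of $a_{t+1}$ gives
$$\mathbf E[w_t\varphi\,(a_{t+1}-a_t)]\le\sum_e\lambda(e)W_t(e)\Big(\sum_s\varphi(e_s)\Big)\sum_ja_t(e_j).\tag{2}$$
Put $\rho_t(e)=\sum_s\rho_t(e_s)\le k\tau$. Then
$$W_{t+1}(e)\le W_t(e)\exp(-\rho_t(e))\le W_t(e)\big(1-\rho_t(e)+k^2\tau^2/2\big).$$

Split $\Phi_{t+1}$ into two parts by writing $a_{t+1}=a_t+(a_{t+1}-a_t)$. The first part is at most
$$(1+k^2\tau^2/2)\,\Phi_t-\sum_e\lambda(e)W_t(e)\rho_t(e)\sum_ja_t(e_j).$$
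Since $W_{t+1}\le W_t$, equation (1) bounds the second part by $\mathbf E[w_t\rho_t(a_{t+1}-a_t)]$. By (2), this is at most the sum just subtracted. Hence $\Phi_{t+1}\le(1+k^2\tau^2/2)\Phi_t$.

As $\Phi_0\le\tau$ and $N=\tau^{-2}$, we get $\Phi_t\le\tau\exp(k^2/2)$ for all $t\le N$. Finally, (2) with $\varphi=1$ gives $\Psi_{t+1}\le\Psi_t+k\Phi_t$. Since $\Psi_0=1$, each $\Psi_t$ is $O(N\tau)$, and their sum is $O(N^2\tau)=O(\tau^{-3})$. ■

Taking $\tau\le\zeta/(kM)$ proves the result of this section.

**Theorem 4.3** *For every test and every $\zeta>0$ there is a function $w:\{0,1\}^n\to[0,1]$ with*
$$\mathbf E[1-w]\le k\eta,\qquad\mathbf E_{e\sim\omega}\Big[\mathbf 1[e\text{ is a conflict}]\prod_jw(e_j)\Big]\le\zeta .$$
*Using queries to $g$, a coin of bias $w(x)$ can be tossed in expected time polynomial in $n$ and $1/\zeta$, whenever $x$ is drawn from a distribution bounded by a constant times $\mu$.*

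For use in the analysis, define the *loss* $\xi(x)$ to be 1 if $x$ is corrupted and $1-w(x)$ otherwise. Then $\mathbf E\xi\le(k+1)\eta$.

## 5 Finding the tree

Now let $(\mathcal B,p)$ be admissible, let $f$ be a best formula for $g$, and let $\eta=\mathrm{opt}$. The algorithm has an accuracy parameter $\gamma\in(0,1)$. Its first phase finds a tree on which a good approximation to $f$ can be written.

An *$r$-tree* is a rooted tree whose leaves are distinct variables and whose internal nodes have between 2 and $r$ children. A *split* $S_1|\cdots|S_r$ *holds* in such a tree if some node has $r$ children with the nonempty sets $S_1,\dots,S_r$ beneath them, one set for each child. The *shape* of three leaves records which two of them have a lower common ancestor than the triple does, or that no two do.

### Probes

Let $q=r$ for prime gates and $q=4$ for NAND gates. A *probe* consists of indices $(i_1,\dots,i_q)$ and a base point $x$. In a *random probe* the indices are independent and uniform, and $x\sim\mu$. A probe has $2^q$ *corners*: for each $J\subseteq\{1,\dots,q\}$, flip in $x$ the variables of the set $\{i_j:j\in J\}$. The corners determine a restriction of $g$ to the set $S=\{i_1,\dots,i_q\}$.

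A probe *shows* a split in the following cases.

- **Prime gates.** If $|S|=r$ and the restriction is prime, the probe shows the split of $S$ into singletons.
- **NAND gates.** If the restriction depends on all of $S$ and is $(a\vee b)\wedge c$ or $(a\vee b)\wedge(c\vee d)$, up to negating inputs and output, the probe shows $\{a,b\}|\{c\}$ or $\{a,b\}|\{c,d\}$, respectively.

If no corner is corrupted, the split shown holds in $f$. To see this, note that the children of the lowest common ancestor of $S$ divide $S$ into between 2 and $r$ modules of the restriction. In each case above, the split shown is the only such division.

Our first test draws eight independent random probes and lists all their corners. The tuple is a conflict if every probe shows a split and no $r$-tree satisfies all eight splits. This involves a constant number of variables, so it can be checked by enumeration. By the preceding paragraph, every conflict contains a corrupted point.

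For the sampler, take $M=\alpha^{-q}$. Given a position and a corner $x$, draw the indices of that probe, recover its base point $x^0$, and continue with probability $\mu(x^0)/(M\mu(x))$. Then draw the other seven probes.

Put $\kappa=\gamma/(60n^{2q})$, and apply Theorem 4.3 with $\zeta=\kappa^8/2$. Let $w$ and $\xi$ be the resulting weight and loss. The *support* of a split is the expectation, over a random probe, of
$$\mathbf 1[\text{the probe shows the split}]\prod_{\text{corners }x'}w(x').$$
There are at most $n^q$ splits that a probe can show. We estimate their supports and *accept* a set of them that contains every split of support at least $3\kappa$ and none of support less than $\kappa$.

We say that a shape for a triple of variables is *implied* if there are four accepted splits such that every $r$-tree containing the triple and satisfying those splits gives the triple that shape. All implied shapes can be found in polynomial time by enumeration.

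**Lemma 5.1** *Each triple has at most one implied shape.*

**Proof:** Any eight accepted splits hold in a common $r$-tree, since otherwise the conflicts showing them would have weight at least $\kappa^8>\zeta$. Two implied shapes for one triple both hold in such a tree, extended if necessary to contain the triple. ■

### The variables that remain visible

Choose a constant $\beta>0$ with $2^qM\sqrt{K^q\beta}\le1/20$. Call a node $y$ of $f$ *spoiled* if $\pi_y<\gamma$, or if $\mathbf E[\xi\mid Q]>\beta$ for some near-pivotal event $Q$ of $y$. Let $B^*$ consist of the variables that lie at or beneath a spoiled node, together with those that do not occur in $f$. There are at most $2n$ nodes, so Theorem 3.4 gives
$$R(B^*)\le2n\gamma+K\beta^{-2}\,\mathbf E\xi=O(\eta+n\gamma).\tag{3}$$

The adversary can cheaply erase all the evidence that mentions two given distant variables together. The next lemma gets around this by comparing each variable separately with a common set of randomly chosen leaves.

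**Lemma 5.2** *For any three variables outside $B^*$, their shape in $f$ is implied.*

**Proof:** Let $z$ be their lowest common ancestor. Define *slots* as follows. For prime gates, the slots are the children of $z$. For NAND gates, they are the grandchildren of $z$, together with a child of $z$ if that child is a leaf. In the NAND case there are three or four slots, because $z$ has at least three leaves beneath it.

We construct four probes at random. Draw the variables outside $V_z$ conditioned on $z$ being pivotal. For each slot $y$, independently draw a leaf $\ell_y$ and an assignment to $V_y$ from the distribution $\nu_y$ of Corollary 3.5. The first probe has this base point and the indices $\ell_y$, with one index repeated if there are fewer than $q$ slots.

Each of the three given variables $i$ yields one further probe. In the slot $y$ that contains $i$, replace $\ell_y$ by $i$, and redraw $V_y$ conditioned on $i$ being pivotal in $f_y$.

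In each probe, every chosen leaf controls the value of its slot. The restriction of $f$ is therefore the part of the formula between the slots and $z$, up to negations. If no corner is corrupted, the probe shows the split of its leaves at $z$. We claim that this split is accepted with probability at least $4/5$.

Fix one of the four probes. For the first probe, let $Q$ be the event that $z$ is pivotal. For the probe of $i$, let $Q$ be the event that $z$ is pivotal and $i$ is pivotal in its slot. Then $Q$ is a near-pivotal event for $z$ or for $i$. Neither node is spoiled, so $\Pr[Q]\ge\gamma$ and $\mathbf E[\xi\mid Q]\le\beta$.

With respect to $\mu(\cdot\mid Q)$, the base point has density $Z=\prod_yX_y$, where the product is over the slots drawn from $\nu_y$. These slots are independent of $Q$ and of one another, so $\mathbf E[Z^2\mid Q]\le K^q$. Flipping some of the chosen leaves preserves $Q$, keeps each chosen leaf pivotal in its slot, and changes $\mu$ by a factor of at most $M$. Each corner thus has density at most $MZ$.

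By Cauchy–Schwarz, the expected sum of the losses of the corners is at most $2^qM\sqrt{K^q\beta}\le1/20$. With probability at least $9/10$ the sum is at most $1/2$. In that case no corner is corrupted, and the product of the weights is at least $1/2$.

Because $d_\ell\le1$ and $\Pr[Q]\ge\gamma$, the distribution of our probe is at most $n^q/\gamma$ times that of a random probe. The probability that its product of weights is at least $1/2$ and it shows an unaccepted split is therefore at most
$$2\cdot\frac{n^q}\gamma\cdot n^q\cdot3\kappa=\frac1{10}.$$
This proves the claim. By a union bound, some outcome makes all four splits accepted.

Consider any $r$-tree satisfying these four splits, and let $v$ be the node at which the first one holds. Let $i$ be one of the given variables, lying in slot $y$. We show that $i$ and $\ell_y$ lie beneath the same child of $v$.

If $y$ is a leaf, then $i=\ell_y$. Otherwise, the leaves common to the first split and the split for $i$ meet at least two parts, so the split for $i$ also holds at $v$. The $r-1$ parts that do not contain $\ell_y$ are the same in both splits, and they occupy $r-1$ children of $v$. Both $i$ and $\ell_y$ lie beneath the one remaining child.

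The three variables are thus divided among the children of $v$ just as they are among the children of $z$. They occupy at least two children, so this determines their shape. ■

### Assembling the tree

Call a set of at most $r+5$ variables *bad* if one of its triples has no implied shape, or if no $r$-tree gives all its triples their implied shapes. By Lemmas 5.1 and 5.2, every bad set meets $B^*$.

**Lemma 5.3** *Let $V$ be a set of at least two variables that contains no bad set. Then an $r$-tree on $V$ giving every triple its implied shape can be found in polynomial time.*

**Proof:** For distinct $i,j\in V$, let $C(i,j)$ consist of $i$, $j$, and all $k\in V$ such that the implied shape of $\{i,j,k\}$ does not make $\{i,j\}$ the lower pair. In a tree realizing the implied shapes on a subset containing $i$ and $j$, the members of $C(i,j)$ in that subset are exactly the leaves beneath $i\wedge j$.

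Any two sets $C(i,j)$ and $C(k,l)$ are nested or disjoint. Otherwise, $i,j,k,l$ and three variables witnessing the overlap would form a bad set of size at most seven. In the same way, if $i,j\in C(k,l)$ then $C(i,j)\subseteq C(k,l)$, since a violation involves at most five variables.

These sets, with the singletons and $V$, therefore form a tree in which $C(i,j)$ is the set of leaves beneath $i\wedge j$. This tree has the implied shapes. If a node had $r+1$ children, then one leaf from each would form a bad set. ■

It remains to remove the bad sets at small cost.

**Lemma 5.4** *In polynomial time we can choose a random set $B$ that meets every bad set and satisfies*
$$\mathbf E\,I_g(B)\le(r+5)\big(I_g(B^*)+n\gamma\big).$$

**Proof:** Start with $B=\emptyset$. While some bad set $F$ is disjoint from $B$, do the following. For each $i\in F$, let $\Delta_i=I_g(B\cup\{i\})-I_g(B)$, and obtain by sampling a positive number $c_i\in[\Delta_i,\Delta_i+\gamma]$. Put $H=\sum_{i\in F}1/c_i$, and add one variable to $B$, choosing $i$ with probability $1/(c_iH)$.

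The expected increase of $I_g(B)$ in this step is at most $(r+5)/H$. Consider the nonnegative potential
$$I_g(B\cup B^*)-I_g(B)+\gamma\,|B^*\setminus B| .$$
By submodularity it never increases. If the chosen variable $i$ is in $B^*$, it decreases by $\Delta_i+\gamma\ge c_i$. Since $F$ meets $B^*$, its expected decrease is at least $1/H$. The lemma follows by summing over the at most $n$ steps. ■

Let $T$ be the tree that Lemma 5.3 gives for the variables outside $B$. If fewer than two variables remain, let $T$ be any binary tree on all the variables.

A *labeling* of $T$ assigns an *allowed gate* to each internal node. The allowed gates are the projections onto one child and, at a node with $r$ children, the gates of $\mathcal B$ with their inputs in any order. If $p=1/2$, inputs and outputs may also be negated. Every labeling is a $p$-formula, and deleting its projections turns it into an equivalent read-once formula over $\mathcal B$.

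**Theorem 5.5** *The tree $T$ is computed in expected time polynomial in $n$ and $1/\gamma$. With probability at least $9/10$, it has a labeling $f^\circ$ with*
$$\Pr[f^\circ\ne g]=O(\mathrm{opt}+n\gamma).$$

**Proof:** The time bound follows from Theorem 4.3, because each corner of a random probe has distribution at most $M\mu$.

By (3) and Lemma 3.1(b), $I_g(B^*)=O(\eta+n\gamma)$. By Lemma 5.4 and Markov's inequality, the same bound holds for $I_g(B)$ with probability at least $19/20$. Passing back from $g$ to $f$ gives
$$R(B\cup B^*)=O(\eta+n\gamma).$$

Call a node of $f$ *dead* if all its variables are in $B\cup B^*$, and *live* otherwise. If the root is dead, the reach above is 1, so any labeling satisfies the bound. Otherwise, working down from the root, replace each gate that has a dead child by one of its live children. Call the result $f^\circ$.

If $\mathcal S$ contains a dead node, it contains a dead leaf. Hence Lemma 3.1(a) and (c), applied to the topmost replaced gates, give
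$$\Pr[f^\circ\ne f]\le R(B\cup B^*)/\theta=O(\eta+n\gamma).$$

All variables of $f^\circ$ lie outside $B\cup B^*$. On these variables, $T$ and $f$ give the same shapes, so they induce the same tree, which is the tree of $f^\circ$. Each gate of $f^\circ$ thus corresponds to a node of $T$ with at least $r$ children, and hence with exactly $r$. Placing the gates at these nodes, and suitable projections elsewhere, writes $f^\circ$ as a labeling of $T$. ■

## 6 Finding the gates

The tree $T$ may contain false branches supplied by the adversary, and its gates are still unknown. The second phase deals with both problems. Fix a labeling $f^\circ$ of $T$, and let $\eta^\circ=\Pr[f^\circ\ne g]$. In this section, corruption, pivotality and reach all refer to $f^\circ$.

A *context* for a node $z$ is an assignment $c$ to all the variables outside $V_z$. We write inputs as $(u,c)$, where $u$ is an assignment to $V_z$. For each context, $f^\circ(\cdot,c)$ is constant, or equals $f^\circ_z$, or equals its negation.

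Our second test draws a node $z$ uniformly. It then draws two contexts $c,c'$ and three assignments $u_1,u_2,u_3$, all independently from $\mu$. The six points $(u_j,c)$ and $(u_j,c')$ form a conflict if the rows
$$\big(g(u_j,c)\big)_{j=1}^3\quad\text{and}\quad\big(g(u_j,c')\big)_{j=1}^3$$
are both nonconstant and are neither equal nor complementary. Every conflict contains a corrupted point. Given $z$, each point has distribution $\mu$. The sampler, with $M=1$, draws $z$, splits the given point, and draws the remaining parts.

Fix a positive constant $b\le(\alpha/2)^r/(20(r+1))$. If $p\ne1/2$, we also require $11b<|1-2p|$. Put $m=\lceil(2/\gamma)\ln(200n)\rceil$, and apply Theorem 4.3 with an inverse-polynomial $\zeta$ satisfying
$$400\,n^2m\,\zeta<\gamma b^3/128 .$$
From now on, $w$ and $\xi$ are the weight and loss for this test. Thus $\mathbf E\xi\le7\eta^\circ$.

We choose a function $g_z$ for each node. At the root it is $g$, and at a leaf it is the variable there. At any other node, draw $m$ contexts. For each context $c$, estimate $\mathbf E_u[1-w(u,c)]$ to within $b/2$, and $\mathbf E_u\,g(u,c)$ to within $b$. Call $c$ *usable* if the first estimate is at most $3b/2$ and the second is within $2b$ of $p$ or of $1-p$.

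If some context $c$ is usable, let $g_z$ be $g(\cdot,c)$ or its negation, chosen so that the estimated mean is within $2b$ of $p$. Otherwise, let $g_z$ be any variable of $V_z$. Below the root, $g_z$ is thus always a function of $V_z$ with mean within $3b$ of $p$.

**Lemma 6.1** *With probability at least $97/100$, the following holds for every node $z$ with $\pi_z\ge\gamma$ and $\mathbf E[\xi\mid z\text{ is pivotal}]\le b/2$. There is a bit $\sigma_z$ such that*
$$\Pr[g_z\ne f^\circ_z\oplus\sigma_z]\le8b .$$
*Moreover, $\sigma_z=0$ if $p\ne1/2$, or if $z$ is the root or a leaf.*

**Proof:** The claim is clear at a leaf, and at the root it follows from $\eta^\circ\le\mathbf E\xi$. For any other such node, call a context $c$ *clean* if it makes $z$ pivotal and $\mathbf E_u\,\xi(u,c)\le b$. By Markov's inequality, clean contexts have probability at least $\gamma/2$. Every clean context that is drawn is usable. So with probability at least $99/100$, all the nodes in question obtain a usable context.

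Let $\Gamma(z,c)$ be the expectation of $\mathbf 1[e\text{ is a conflict}]\prod_jw(e_j)$, given the node $z$ and the first context $c$. For each $z$, its mean over $c$ is at most $2n\zeta$. We draw at most $2nm$ pairs $(z,c)$. With probability at least $99/100$, all of them therefore satisfy
$$\Gamma(z,c)\le400\,n^2m\,\zeta<\gamma b^3/128 .$$
For the chosen context $c$, there is then a clean context $c'$ such that the conflicts for the pair $(c,c')$ have expected weight less than $b^3/64$.

Let $U$ be the set of $u$ with $w(u,c)\ge1/2$ and $\xi(u,c')\le1/2$. Its complement has probability at most $4b+2b=6b$. On $U$, the function $g(\cdot,c')$ agrees with $f^\circ(\cdot,c')$, which is $f^\circ_z$ or its negation. Divide $U$ into four cells according to the pair $(g(u,c),g(u,c'))$, and call a cell *large* if its probability is at least $b$.

Three assignments from different cells form a conflict of weight at least $1/64$. Hence at most two cells are large. On the other hand, each value of each coordinate is taken on a subset of $U$ of probability at least $\alpha/2-6b>2b$, so it occurs in a large cell. The large cells are therefore $\{00,11\}$ or $\{01,10\}$. It follows that $g(\cdot,c)$ agrees with $f^\circ_z$, or with its negation, outside a set of probability at most $8b$.

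Finally, $\sigma_z=1$ would put the mean of $g_z$ within $8b$ of $1-p$ and within $3b$ of $p$. Our choice of $b$ excludes this unless $p=1/2$. ■

At each internal node $z$, with children $y_1,\dots,y_d$, estimate
$$\Pr\big[g_z\ne G(g_{y_1},\dots,g_{y_d})\big]$$
to within $b$ for every allowed gate $G$. Choose a gate with the smallest estimate, and let $h$ be the resulting labeling of $T$. The functions $g_z$ serve only to select gates. They do not appear in $h$, so their errors are not amplified by the formula.

**Theorem 6.2** *The labeling $h$ is computed in expected time polynomial in $n$ and $1/\gamma$. With probability at least $9/10$,*
$$\Pr[h\ne f^\circ]=O(\eta^\circ+n\gamma).$$

**Proof:** Every weight coin is tossed at a point with distribution $\mu$, so Theorem 4.3 gives the time bound. Assume the conclusion of Lemma 6.1.

Call $z$ *sound* if $\pi_z\ge\gamma/\theta$ and $\mathbf E[\xi\mid z\text{ is pivotal}]\le\theta b/2$. Lemma 6.1 applies to a sound node. It also applies to each child on which the node's gate depends, because the child's pivotal event is contained in that of $z$ and has at least $\theta$ times its probability.

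At a sound internal node, let $G^*$ be the gate of $f^\circ$, with its output and relevant inputs negated according to the bits $\sigma$. This is an allowed gate, and its error in the comparison above is at most $8(r+1)b$. The functions $g_{y_j}$ are independent and have means in $[\alpha/2,1-\alpha/2]$. Any gate different from $G^*$ therefore has error at least
$$(\alpha/2)^r-8(r+1)b>8(r+1)b+2b .$$
So the algorithm chooses $G^*$.

Let $Y$ be the set of topmost unsound nodes with $\pi_y>0$. By Theorem 3.4,
$$R(Y)\le2n\gamma/\theta+K\big(2/(\theta b)\big)^2\,\mathbf E\xi=O(\eta^\circ+n\gamma).$$
If the root is in $Y$, then $R(Y)=1$ and there is nothing to prove. Otherwise each $y\in Y$ has a sound parent that depends on it, so $\sigma_y$ is defined. The negations cancel along the edges between sound nodes. Hence $h$ is the function obtained from $f^\circ$ by replacing $f^\circ_y$ with $h_y\oplus\sigma_y$ for each $y\in Y$.

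However badly the gates beneath $y$ were chosen, they fix $p$. Also $\sigma_y=0$ unless $p=1/2$. Each replacement is therefore a function of $V_y$ with mean exactly $p$, and Lemma 3.1(a) gives $\Pr[h\ne f^\circ]\le R(Y)$. ■

Combining the two phases gives the main theorem.

**Theorem 6.3** *Let $(\mathcal B,p)$ be admissible. There are a constant $C$ and an algorithm with the following property. Given $n$, $\epsilon>0$, $\delta>0$, and membership queries to any function $g:\{0,1\}^n\to\{0,1\}$, the algorithm outputs a read-once formula $h$ over $\mathcal B$ such that, with probability at least $1-\delta$,*
$$\Pr_{x\sim\mu}[h(x)\ne g(x)]\le C\cdot\mathrm{opt}+\epsilon .$$
*Its running time is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** Run the two phases with $\gamma$ equal to a sufficiently small constant times $\epsilon/n$. By Theorems 5.5 and 6.2, with probability at least $4/5$ the output has error at most $C\cdot\mathrm{opt}+\epsilon/2$.

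Abandon any run that exceeds ten times the polynomial bound on its expected time. A run then succeeds with probability at least $7/10$. Make $O(\log(1/\delta))$ independent runs, so that one succeeds except with probability $\delta/2$. Estimate the errors of all the outputs to within $\epsilon/4$, with failure probability $\delta/2$, and return the best. ■

**Corollary 6.4** *Let $(\mathcal B,p)$ be admissible, and measure distances under $\mu$.*

*(a) If $g$ differs from a read-once formula $f$ over $\mathcal B$ on an arbitrary set of probability $\eta$, then a read-once formula within $(C+1)\eta+\epsilon$ of $f$ can be found.*

*(b) For any $g$, a number between $\mathrm{opt}-\epsilon$ and $C\cdot\mathrm{opt}+\epsilon$ can be computed.*

*Both tasks use membership queries to $g$, take polynomial time, and succeed with high probability.*

**Proof:** Part (a) follows from the triangle inequality. For (b), run the algorithm with accuracy $\epsilon/2$ and estimate the error of $h$ to within $\epsilon/2$. That error is at least $\mathrm{opt}$, because $h$ belongs to the class. ■

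## 7 Summary

We have shown that membership queries suffice to learn read-once formulas over an admissible basis, under its fixed-point distribution, to within a constant factor of the best possible error. In particular, read-once majority formulas and positive NAND formulas of any depth can be learned in polynomial time at a constant rate of adversarial corruption.

The fixed point plays two roles. It gives every input pattern of every gate constant probability, which makes the structure of the formula expensive to hide. It also ensures that a wrongly learned subformula still has the right mean, so the gates above it have no bias to amplify.

Three questions remain open. The first is whether the result extends to all read-once AND/OR formulas under the uniform distribution, where subformulas may be nearly constant. The second is whether it holds for every finite basis with a common fixed point. The third is whether the constant $C$ can be brought close to 1.

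## References

[1] A. V. Aho, Y. Sagiv, T. G. Szymanski, and J. D. Ullman. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM Journal on Computing*, 10, 1981.

[2] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40, 1993.

[3] D. Angluin, M. Kriķis, R. H. Sloan, and G. Turán. Malicious omissions and errors in answers to membership queries. *Machine Learning*, 28, 1997.

[4] H.-J. Bandelt and A. Dress. Reconstructing the shape of a tree from observed dissimilarity data. *Advances in Applied Mathematics*, 7, 1986.

[5] I. Benjamini, R. Pemantle, and Y. Peres. Martin capacity for Markov chains. *Annals of Probability*, 23, 1995.

[6] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, 50, 1995.

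[7] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

[8] Efficient agnostic learning of DNFs with queries. Preprint, arXiv:2612.45248.

[9] S. A. Goldman, M. J. Kearns, and R. E. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 22, 1993.

[10] P. Gopalan, A. T. Kalai, and A. R. Klivans. Agnostically learning decision trees. In *STOC*, 2008.

[11] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

[12] M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

[13] A. R. Klivans, H. K. Lee, and A. Wan. Mansour's conjecture is true for random DNF formulas. In *COLT*, 2010.

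[14] C. Koufogiannakis and N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 66, 2013.

[15] J. Lange, R. Rubinfeld, and A. Vasilyan. Properly learning monotone functions via local correction. In *FOCS*, 2022.

[16] R. Li and E. Mossel. Noise sensitivity and learning lower bounds for hierarchical functions. Preprint, arXiv:2502.05073.

[17] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20, 1992.

[18] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In *FOCS*, 2008.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

[21] R. E. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

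[22] Y. Yoshida, M. Yamamoto, and H. Ito. Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM Journal on Computing*, 41, 2012.
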